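\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{natbib,parskip}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Astar}{\mathcal A^\star}
\newcommand{\F}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\ind}{\mathbf 1}

\title{The Size of the Pareto Set and the Horizon of Balanced Sampling\\ in Smoothed Multi-objective Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

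\begin{abstract}
\noindent Balanced sampling asks a learner to spread its pulls evenly over an unknown Pareto set. When arms are subsets of $n$ items, as in routing, its cost depends on how large and how fragile that set is. We study both properties in the standard model of smoothed analysis, with one arbitrary objective and $d$ linear objectives whose coefficients have densities at most $\phi$. We prove that the expected number of Pareto optimal arms is at most $(17\phi n^2)^d$, and that the base $\phi n^2$ is optimal up to a factor polynomial in $d$ and $\log n$. For every fixed $d$, this determines the smoothed number of Pareto optima up to logarithmic factors and answers a question of Moitra and O'Donnell. The exponent of $n$, previously known to lie between roughly $d$ and $2d$, is $2d$, and uniformly random instances already attain it. We also prove that the Pareto set is stable in a relative sense: an inverse-polynomial uncertainty in the coefficients adds only a vanishing fraction of candidates, for any number of objectives. This gives a fair policy that needs no separation margin. For fixed $d\ge2$ and $\phi$, balanced sampling becomes possible after $n^{2d}$ rounds, up to logarithmic factors. The statistical part of the unfairness decays as $T^{-1/3}$, and no bound polynomial in $n$, $d$ and $\phi$ has a better exponent.
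\end{abstract}

\section{Introduction}

In a multi-objective bandit, each pull returns a vector of rewards, and the arms worth playing are those that no other arm dominates \citep{drugan2013}. Much of the theory concerns avoiding dominated arms or identifying the Pareto set \citep{auer2016}. The first task is no harder than its single-objective counterpart, because a learner may settle on one Pareto optimal arm \citep{guan2026}. Such a learner, however, serves only one of the available trade-offs.

\citet{xu2026} therefore asked for a balanced allocation, and measured unfairness by the KL divergence from the uniform distribution on the Pareto set to the empirical allocation. That work proves an $O(\log T/T)$ bound when every arm is separated from a change of Pareto membership by a positive margin. The required horizon grows with the number of arms and with the inverse margin. In network routing, one of its motivating applications, there are exponentially many arms and no margin can be taken for granted. Two geometric quantities then come first. A fair trajectory has to visit every Pareto optimal arm, so we need the size of the Pareto set. It also has to avoid most other arms, so we need to know how many of them are nearly Pareto optimal.

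In the worst case both numbers are exponential. Smoothed analysis \citep{spielman2004} excludes such cases by subjecting the coefficients to a small random perturbation, and the size of the perturbed Pareto set has been studied for two decades. The standard model has $n$ binary variables, one arbitrary objective, and $d$ linear objectives with independent coefficients of density at most $\phi$. For $d=1$ the largest expected size has order $\phi n^2$ \citep{beier2004,beier2007,brunsch2014}. For fixed $d\ge2$, \citet{roglin2009} gave the first polynomial bound. \citet{moitra2012} improved it to $O_d(n^{2d}\phi^{d(d+1)/2})$ and asked how much further it can be lowered. \citet{brunsch2015} obtained $O_d(n^{2d}\phi^d)$ for quasiconcave densities. In the best lower bounds known to us, the exponent of $n$ is only about $d$ \citep{brunsch2014}. Even the exponent of the horizon needed for fairness was thus unknown, and we ask:
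\begin{center}
\emph{How large is a perturbed Pareto set, and how long does it take to sample it fairly?}
\end{center}

\paragraph{Main contributions.}
Our main result determines the size. Let $m$ be the number of Pareto optimal arms, and take the supremum over all instances of the model. Theorems~\ref{thm:size} and~\ref{thm:size-lower} give an absolute constant $C$ such that
\begin{equation}\label{eq:main}
\frac{\phi n^2}{Cd^8\log^3n}\;\le\;\bigl(\sup\E\,m\bigr)^{1/d}\;\le\;17\,\phi n^2 .
\end{equation}
The lower bound holds for $n\ge Cd^4\log^2n$ and $1\le\phi\le2^{n/(6d)}$. It roughly doubles the known exponent and shows that the exponent of Moitra and O'Donnell cannot be lowered. The upper bound holds for all parameters. It has the optimal power of $\phi$ without any condition on the shape of the densities, and its proof takes less than a page.

We then replace the margin by a relative notion of stability. Consider all arms that could be Pareto optimal after an error of $\delta$ in each coefficient. Theorem~\ref{thm:stable} shows that they typically outnumber the Pareto optimal arms by a factor of only $1+o(1)$, once $1/\delta$ exceeds a fixed polynomial in $n$, $d$ and $\phi$. A learner can therefore be fair without identifying the Pareto set.

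Finally, we give a policy whose unfairness, truncated at one, has expectation
\[
O\!\left(\frac{\E\,m+n}{T}+\frac{n(d\phi\sigma)^{2/3}\log(ndT)}{T^{1/3}}\right),
\]
where $\sigma$ is the noise level. We prove that the exponent $1/3$ is optimal. Together with \eqref{eq:main}, this bound locates the horizon of balanced sampling at $n^{2d}$, up to logarithmic factors, for all fixed $d\ge2$ and $\phi\ge1$.

\section{Problem Formulation}

There are $n\ge2$ items, and the arms form a known nonempty set $\cS\subseteq\{0,1\}^n$ of cardinality $K$. The mean vector of arm $x$ is
\[
\mu_x=(c(x),Vx)\in\R^{d+1},\qquad d\ge1.
\]
Here $c:\cS\to\R$ is an arbitrary known objective, such as the negative of a price, and $V\in[-1,1]^{d\times n}$ is unknown. We write $V_r$ for its $r$th row. Arm $y$ \emph{dominates} arm $x$ if $\mu_y\ge\mu_x$ coordinatewise and $\mu_y\ne\mu_x$. The Pareto set $\Astar$ consists of the undominated arms, and $m=|\Astar|$. The unstructured model corresponds to $\cS=\{e_1,\dots,e_n\}$ and constant $c$.

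\begin{definition}
An instance is \emph{$\phi$-smooth} if the entries of $V$ are drawn independently, each from its own density on $[-1,1]$ bounded by $\phi$. The set $\cS$, the objective $c$ and the densities are otherwise arbitrary.
\end{definition}

Necessarily $\phi\ge1/2$. For example, an adversary may place each entry in an interval of length $1/\phi$, within which it is drawn uniformly. Almost surely $V_rx\ne V_ry$ for all $r$ and all $x\ne y$.

Given $V$, nature draws independent, identically distributed matrices $X_1,X_2,\dots$ with mean $V$. Each entry of $X_t-V$ is $\sigma^2$-sub-Gaussian, where $\sigma>0$, and the entries may be dependent. In round $t\le T$ the learner pulls an arm and observes the columns of $X_t$ that belong to its items. It knows $T$, $\sigma$ and $\phi$, but not the densities.

Let $N_x(T)$ count the pulls of $x$, let $\widehat\pi_T(x)=N_x(T)/T$, and let $\pi^\star$ be uniform on $\Astar$. We use the two measures of \citet{xu2026},
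\[
\F_T=\KL(\pi^\star\|\widehat\pi_T)=\frac1m\sum_{x\in\Astar}\log\frac{T}{mN_x(T)},
\qquad
\bar\F_T=\KL\bigl(\pi^\star\,\big\|\,\E[\widehat\pi_T\mid V]\bigr).
\]
The first concerns the realized trajectory and the second the average over runs. Since $K$ may exceed $T$, we cannot initialize by pulling every arm, and $\F_T$ may be infinite. We therefore study $\E[\F_T\wedge1]$, where $\wedge$ denotes the minimum. This quantity tends to zero exactly when $\F_T$ does so in probability. Unless a conditioning is shown, expectations include the draw of $V$.

\begin{lemma}\label{lem:basic}
The following hold on every trajectory.
\begin{enumerate}
\item[(i)] If $T<m$, then $\F_T=\infty$, and the total variation distance between $\pi^\star$ and $\widehat\pi_T$ is at least $1-T/m$.
\item[(ii)] For every $D\subseteq\cS$, we have $\F_T\wedge1\ge\bigl(\sqrt{\pi^\star(D)}-\sqrt{\widehat\pi_T(D)}\bigr)^2$.
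\item[(iii)] Suppose that after at most $T_1$ rounds the learner cycles through a set $\mathcal B\supseteq\Astar$, and that $T_1+|\mathcal B|\le T/2$. Then $\F_T\le\log(|\mathcal B|/m)+2(T_1+|\mathcal B|)/T$.
\end{enumerate}
\end{lemma}

\begin{proof}
At most $T$ arms are pulled, which gives (i). For (ii), apply data processing to the indicator of $D$ and use $\KL(p\|q)\ge\sum_j(\sqrt{p_j}-\sqrt{q_j})^2$. The right-hand side of (ii) is also at most one. In (iii), every arm of $\mathcal B$ receives at least $(T-T_1-|\mathcal B|)/|\mathcal B|$ pulls, and $-\log(1-z)\le2z$ for $0\le z\le1/2$.
\end{proof}

\section{Methodology}

Lemma~\ref{lem:basic} shows that the two kinds of error have very different costs. Omitting one Pareto optimal arm makes $\F_T$ infinite. Including dominated arms costs only the logarithm of a ratio of cardinalities, provided there is time to cycle through them. We therefore keep every arm that the data cannot rule out.

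For a matrix $U\in\R^{d\times n}$ and a width $\delta\ge0$, define the \emph{plausible set} $\cP_\delta(U)$ as the set of arms $x\in\cS$ for which no $y\in\cS$ satisfies
\begin{equation}\label{eq:plausible}
c(y)\ge c(x)\quad\text{and}\quad U_r(y-x)>\delta\|y-x\|_1\ \text{ for all }r\in[d].
\end{equation}
This set is never empty, since it contains a maximizer of $U_1x$. Almost surely $\cP_0(V)=\Astar$. If $|U_{ri}-V_{ri}|\le\delta$ for all $r$ and all items $i$ that occur in some arm, then $|(U_r-V_r)(y-x)|\le\delta\|y-x\|_1$, and hence
\begin{equation}\label{eq:sandwich}
\cP_0(V)\subseteq\cP_\delta(U)\subseteq\cP_{2\delta}(V).
\end{equation}

Algorithm~\ref{alg} estimates $V$ and then cycles through the plausible set. Its parameters are
\begin{equation}\label{eq:parameters}
L=\log(2ndT),\qquad \tau=\bigl\lceil L(d\phi\sigma T)^{2/3}\bigr\rceil,\qquad \delta_T=\sigma\sqrt{2L/\tau}.
\end{equation}

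\begin{algorithm}[h]
\caption{Balanced sampling over the plausible set}\label{alg}
\begin{algorithmic}[1]
\Require $\cS$, $c$, $T$, and the parameters in \eqref{eq:parameters}; execution stops after $T$ pulls
\State Set $\widehat V=0$
\For{each item $i$ that occurs in some arm}
\State Pull a fixed arm containing $i$ for $\tau$ rounds
\State Set column $i$ of $\widehat V$ to the average of these $\tau$ observations of item $i$
\EndFor
\State Cycle through $\cP_{\delta_T}(\widehat V)$, starting from a uniformly random position
\end{algorithmic}
\end{algorithm}

\section{Theoretical Guarantee}

The performance of this policy depends on the size of $\Astar$ and on the ratio $|\cP_{2\delta}(V)|/m$. Section~\ref{sec:upper} bounds both. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:horizon} combines them. Complete proofs are in Appendix~\ref{app}.

\subsection{Upper Bounds}\label{sec:upper}

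\begin{theorem}[Size of the Pareto set]\label{thm:size}
Every $\phi$-smooth instance satisfies
\[
\E\,m\le e^d(2\phi n^2+n+1)^d\le(17\phi n^2)^d .
\]
If an arbitrary fixed set of entries of $V$ is set to zero instead of being perturbed, the same bound holds for the expected number of distinct Pareto optimal mean vectors.
\end{theorem}

The second statement concerns \emph{zero-preserving} perturbations, which allow an item to be irrelevant to an objective. The earlier bound in that model has an exponent of $n$ that is cubic in $d$ \citep{brunsch2015}.

To prove the theorem, we move every coefficient by $\delta$ in the direction that favors a given arm. If the arm was Pareto optimal, it now has a margin $\delta$. Although the move depends on the arm, a single auxiliary distribution accounts for all such moves, at the cost of a factor $(1+2\phi\delta)^{nd}$. Arms with margin $\delta$ occupy different boxes of side $\delta$, so there are at most about $(n/\delta)^d$ of them. We then take $\delta$ of order $1/(\phi n)$. The idea of shifting weights toward a solution comes from the proof of the isolation lemma by \citet{tashma2015}. Counting boxes is common to the earlier bounds, which combine it with a construction of witnesses that we do not need.

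\begin{theorem}[Relative stability]\label{thm:stable}
For every $\phi$-smooth instance, every $\delta\ge0$ and every integer $M\ge1$,
\[
\E\log\frac{|\cP_\delta(V)|\wedge M}{m\wedge M}\le4nd\phi\delta\log(1+M).
\]
In particular, $\E\log(|\cP_\delta(V)|/m)\le4nd\phi\delta\log(1+K)$.
\end{theorem}

Since $\log K\le n$, the bound is polynomial in all parameters, even when the Pareto set is exponentially large. For $d=1$ and constant $c$, it says that the optimal arm is usually isolated, as in \citet{mulmuley1987} and \citet{beier2006}. Like those proofs, ours varies one coefficient at a time. The number of plausible arms containing the corresponding item is nondecreasing in that coefficient, and the number avoiding it is nonincreasing. Each count therefore has small total variation on the logarithmic scale, however many arms change membership.

\begin{theorem}[Unfairness]\label{thm:fair}
Let $\rho_T=n(d\phi\sigma)^{2/3}T^{-1/3}$. On every $\phi$-smooth instance and for every $T\ge1$, Algorithm~\ref{alg} satisfies
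\begin{equation}\label{eq:fair}
\E[\F_T\wedge1]\le\E\Bigl[\frac{12m}{T}\wedge1\Bigr]+16L\rho_T+\frac{5n}{T}.
\end{equation}
If $n\tau\le T/4$, then also
\begin{equation}\label{eq:fairbar}
\E\,\bar\F_T\le\bigl(12\log(1+K)+2L\bigr)\rho_T+\frac{4n}{T}.
\end{equation}
\end{theorem}

Every policy has $\E[\F_T\wedge1]\ge\Prob(m>T)$. Thus, after about $n^3(d\phi\sigma)^2+n$ rounds, the only remaining obstacle to fairness is the time needed to visit the Pareto set. That obstacle is absent from \eqref{eq:fairbar}, so the average allocation becomes fair within a horizon polynomial in both $n$ and $d$.

These bounds complement the $O(\log T/T)$ bound of \citet{xu2026}. That rate is faster on a fixed separated instance as $T\to\infty$. Theorem~\ref{thm:fair} involves no margin and applies when most arms are never pulled.

\subsection{Lower Bounds}\label{sec:lower}

\subsubsection{Size of the Pareto set}

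\begin{theorem}\label{thm:size-lower}
There is an absolute constant $C$ such that the following hold for all $d\ge1$, $n\ge2$ and $\beta\in(0,1)$.
\begin{enumerate}
\item[(a)] Let $\cS=\{0,1\}^n$ and $c(x)=w\cdot x$, where all entries of $w$ and $V$ are independent and uniform on $[-1,1]$. If $n\ge C\beta^{-3}d^3\log^2n$, then with probability at least $1-\beta$,
\[
m\ge\beta\Bigl(\frac{n^2}{Cd^5\log^3n}\Bigr)^d .
\]
\item[(b)] If $n\ge C\beta^{-3}d^4\log^2n$ and $1\le\phi\le2^{n/(6d)}$, then there is a $\phi$-smooth instance, with every entry uniform on an interval, such that with probability at least $1-\beta$,
\[
m\ge\beta\Bigl(\frac{\phi n^2}{Cd^8\log^3n}\Bigr)^d .
\]
\end{enumerate}
\end{theorem}

Part (b) with $\beta=1/2$ gives the lower bound in \eqref{eq:main}. A restriction of the form $\phi\le2^{O(n/d)}$ is necessary because $m\le2^n$. Part (a) shows that no adversary is needed to reach the exponent $2d$. Its instance describes a route with $n$ stages, each offering a detour with a random effect on $d+1$ objectives.

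The proof finds a factor of about $n^d$ twice. Weighted sums of the objectives have about $n^d$ different maximizers. These are vertices of a zonotope, which underlie the average-case bound in \citet{brunsch2014}. Near each maximizer, one can flip $O(d\log n)$ items at almost no loss in the weighted sum. This produces about $n^d$ arms in a slab whose thickness is $1/n$ up to logarithmic factors. One such arm dominates another only if their mean vectors are that close in all $d$ remaining directions, which is too rare to remove most of them. The use of nearly indifferent items comes from the analysis of integrality gaps for random knapsack problems \citep{lueker1982,dyer1989}.

\subsubsection{Information-theoretic rate}

Algorithm~\ref{alg} explores for a fixed time, and one might expect adaptive exploration to improve its rate to $T^{-1/2}$. The next result rules this out.

\begin{theorem}\label{thm:rate}
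There is an absolute constant $C$ with the following property. For every $T\ge8$ there is a $\phi$-smooth instance with standard Gaussian noise, $n,d,\phi\le C\log T$ and $K\le5T^{1/3}$, on which every policy satisfies
\[
\E[\F_T\wedge1]\ge\frac{T^{-1/3}}{C\log T}.
\]
This holds even if the policy knows the densities.
\end{theorem}

Consequently, no policy has a guarantee of the form $O(\E\,m/T)+\mathrm{poly}(n,d,\phi,\log T)\,T^{-a}$ with $a>1/3$. In the hard instance, one arm decides the Pareto membership of many others. Its mean must be estimated accurately, yet fairness allows it only a small share of the pulls.

\subsection{Implications for the Horizon of Fairness}\label{sec:horizon}

Fix $\varepsilon\in(0,1)$. Let $T^\star$ be the smallest integer such that, for every $T\ge T^\star$ and every pair $(\cS,c)$ on $n$ items, some policy achieves $\E[\F_T\wedge1]\le\varepsilon$ for all $\phi$-smooth laws of $V$ and all $\sigma^2$-sub-Gaussian noise.

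\begin{corollary}\label{cor:horizon}
Fix $d$, $\sigma$ and $\varepsilon$. There are constants $C_1,C_2>0$ such that, for all sufficiently large $n$ and all $1\le\phi\le2^{n/(6d)}$,
\[
C_1\Bigl(\frac{\phi n^2}{\log^3n}\Bigr)^d\le T^\star\le C_2\bigl[(\phi n^2)^d+\phi^2n^3\log^3(\phi n)\bigr].
\]
\end{corollary}

The last term is $O((\phi n^2)^d)$ when $d\ge3$, and also when $d=2$ and $\log\phi\le n^{1/3}$. In these cases $T^\star=(\phi n^2)^d$ up to a power of $\log n$. Each further objective thus multiplies the horizon by about $\phi n^2$. This contrasts with Pareto regret, which need not grow with the number of objectives \citep{guan2026}. By Lemma~\ref{lem:basic}(i), the same order of lower bound holds if unfairness is measured in total variation.

\section{Conclusion and AI Use Statement}

With a fixed number $d$ of perturbed objectives, the largest expected size of a smoothed Pareto set is $(\phi n^2)^d$ up to logarithmic factors. Polynomially many observations suffice to enclose the set in one that is barely larger. For $d\ge2$ and fixed $\phi$, the size of the Pareto set therefore sets the horizon of balanced sampling. We have not closed the logarithmic gap in \eqref{eq:main}. For $d=1$ and fixed $\phi$, our bounds leave the horizon between $n^2$ and $n^3$, again up to logarithms. We have also counted only rounds, and not the computation needed to list the plausible set.

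This manuscript, including its proofs, was produced by an AI system. It reports no numerical experiments.

\begin{thebibliography}{99}

\bibitem[Auer et~al.(2016)]{auer2016}
P.~Auer, C.-K. Chiang, R.~Ortner, and M.~Drugan. Pareto front identification from stochastic bandit feedback. In \emph{AISTATS}, 2016.

\bibitem[Beier and V\"ocking(2004)]{beier2004}
R.~Beier and B.~V\"ocking. Random knapsack in expected polynomial time. \emph{Journal of Computer and System Sciences}, 69(3), 2004.

\bibitem[Beier and V\"ocking(2006)]{beier2006}
R.~Beier and B.~V\"ocking. Typical properties of winners and losers in discrete optimization. \emph{SIAM Journal on Computing}, 35(4), 2006.

\bibitem[Beier et~al.(2007)]{beier2007}
R.~Beier, H.~R\"oglin, and B.~V\"ocking. The smoothed number of Pareto optimal solutions in bicriteria integer optimization. In \emph{IPCO}, 2007.

\bibitem[Brunsch et~al.(2014)]{brunsch2014}
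T.~Brunsch, N.~Goyal, L.~Rademacher, and H.~R\"oglin. Lower bounds for the average and smoothed number of Pareto-optima. \emph{Theory of Computing}, 10, 2014.

\bibitem[Brunsch and R\"oglin(2015)]{brunsch2015}
T.~Brunsch and H.~R\"oglin. Improved smoothed analysis of multiobjective optimization. \emph{Journal of the ACM}, 62(1), 2015.

\bibitem[Drugan and Now\'e(2013)]{drugan2013}
M.~Drugan and A.~Now\'e. Designing multi-objective multi-armed bandits algorithms: A study. In \emph{IJCNN}, 2013.

\bibitem[Dyer and Frieze(1989)]{dyer1989}
M.~Dyer and A.~Frieze. Probabilistic analysis of the multidimensional knapsack problem. \emph{Mathematics of Operations Research}, 14(1), 1989.

\bibitem[Guan and Xu(2026)]{guan2026}
C.~Guan and M.~Xu. Are stochastic multi-objective bandits harder than single-objective bandits? arXiv:2604.07096, 2026.

\bibitem[Lattimore and Szepesv\'ari(2020)]{lattimore2020}
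T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem[Lueker(1982)]{lueker1982}
G.~Lueker. On the average difference between the solutions to linear and integer knapsack problems. In \emph{Applied Probability--Computer Science: The Interface}, volume~1, 1982.

\bibitem[Moitra and O'Donnell(2012)]{moitra2012}
A.~Moitra and R.~O'Donnell. Pareto optimal solutions for smoothed analysts. \emph{SIAM Journal on Computing}, 41(5), 2012.

\bibitem[Mulmuley et~al.(1987)]{mulmuley1987}
K.~Mulmuley, U.~Vazirani, and V.~Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica}, 7(1), 1987.

\bibitem[R\"oglin and Teng(2009)]{roglin2009}
H.~R\"oglin and S.-H. Teng. Smoothed analysis of multiobjective optimization. In \emph{FOCS}, 2009.

\bibitem[Spielman and Teng(2004)]{spielman2004}
D.~Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. \emph{Journal of the ACM}, 51(3), 2004.

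\bibitem[Ta-Shma(2015)]{tashma2015}
N.~Ta-Shma. A simple proof of the isolation lemma. \emph{Electronic Colloquium on Computational Complexity}, TR15-080, 2015.

\bibitem[Xu(2026)]{xu2026}
M.~Xu. Balanced sampling in stochastic multi-objective bandits. arXiv:2610.35551, 2026.

\end{thebibliography}

\appendix

\section{Proofs}\label{app}

We prove the results in the order in which they were stated. We use the Chernoff bound $\Prob(B\le\E B/2)\le e^{-\E B/8}$ for a binomial variable $B$, and the usual tail bound for averages of sub-Gaussian variables. The two further facts needed for Theorem~\ref{thm:rate} are stated in its proof.

\subsection{Proof for the Size of the Pareto Set}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
We prove the statement that allows zero entries. It implies the first statement, because distinct arms almost surely have distinct mean vectors when all entries are perturbed.

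Fix a strict total order $\succ$ on $\cS$ such that $y\succ x$ implies $c(y)\ge c(x)$. For $\delta\ge0$ and $x\in\cS$, let
\[
E_\delta(x)=\bigl\{U\in\R^{d\times n}:\ \text{for every }y\succ x\text{ there is an }r\text{ with }U_r(x-y)>\delta\bigr\}.
\]
For each Pareto optimal mean vector, consider the $\succ$-largest arm $x$ attaining it. Then $V\in E_0(x)$, since otherwise some $y\succ x$ would have $\mu_y\ge\mu_x$, and would either dominate $x$ or attain the same vector. It therefore suffices to bound $\sum_x\Prob(V\in E_0(x))$. Set $\delta=1/(2\phi n)$.

\emph{Step 1: creating a margin.}
Obtain $V^x$ from $V$ by adding $\delta(2x_i-1)$ to every perturbed entry $V_{ri}$. Note that $(2x_i-1)(x_i-y_i)=|x_i-y_i|$. If $V_r(x-y)>0$, then $x$ and $y$ differ at some item whose entry in row $r$ is perturbed, and so $V^x_r(x-y)>\delta$. Hence
\begin{equation}\label{eq:shift}
\Prob(V\in E_0(x))\le\Prob(V^x\in E_\delta(x)).
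\end{equation}

\emph{Step 2: one distribution for all arms.}
Let $\widetilde V$ have independent entries and the same zero entries as $V$. A perturbed entry $\widetilde V_{ri}$ equals each of $1+\delta$ and $-1-\delta$ with probability $\phi\delta/(1+2\phi\delta)$. With the remaining probability $1/(1+2\phi\delta)$, it is drawn from the law of $V_{ri}$.

For every upward closed set $H\subseteq\R$,
\[
\Prob(V_{ri}+\delta\in H)\le\Prob(V_{ri}\in H)+\phi\delta\,\ind\{1+\delta\in H\}\le(1+2\phi\delta)\,\Prob(\widetilde V_{ri}\in H).
\]
Indeed, the left-hand side vanishes if $1+\delta\notin H$, and in all cases $(H-\delta)\setminus H$ has length at most $\delta$. Symmetrically, $\Prob(V_{ri}-\delta\in H)\le(1+2\phi\delta)\Prob(\widetilde V_{ri}\in H)$ for every downward closed $H$.

With all other entries of $U$ fixed, the values of $U_{ri}$ for which $U\in E_\delta(x)$ form an upward closed set if $x_i=1$, and a downward closed set if $x_i=0$. By independence, we may replace the entries of $V^x$ by those of $\widetilde V$ one at a time, conditioning on the others. This gives
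\begin{equation}\label{eq:replace}
\Prob(V^x\in E_\delta(x))\le(1+2\phi\delta)^{nd}\,\Prob(\widetilde V\in E_\delta(x))\le e^d\,\Prob(\widetilde V\in E_\delta(x)).
\end{equation}

\emph{Step 3: packing.}
Fix a realization $U$ of $\widetilde V$. As $x$ varies, $U_rx$ stays in an interval of length $\sum_i|U_{ri}|\le n(1+\delta)$. The vectors $Ux$ are therefore covered by at most
\[
\bigl(n(1+\delta)/\delta+1\bigr)^d=(2\phi n^2+n+1)^d
\]
boxes of side $\delta$. If $y\succ x$ and $Ux,Uy$ lie in the same box, then $U\notin E_\delta(x)$. Each box thus contains at most one arm $x$ with $U\in E_\delta(x)$. Summing \eqref{eq:shift} and \eqref{eq:replace} over $x$ proves the first inequality of the theorem. The second follows from $n+1\le4\phi n^2$ and $6e<17$.
\end{proof}

\subsection{Proof for Relative Stability}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
We allow each entry its own width. For $W\in[0,\infty)^{d\times n}$, let $\cP(V,W)$ be the set of arms $x$ for which no $y\in\cS$ satisfies $c(y)\ge c(x)$ and
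\begin{equation}\label{eq:entrywise}
\sum_{i=1}^n\bigl[V_{ri}(y_i-x_i)-W_{ri}|y_i-x_i|\bigr]>0\quad\text{for all }r\in[d].
\end{equation}
This set is always nonempty. It equals $\Astar$ almost surely when $W=0$, and it equals $\cP_\delta(V)$ when all widths are $\delta$. We raise the $nd$ widths from $0$ to $\delta$ one at a time. It suffices to show that each step increases the expectation of $\log(|\cP(V,W)|\wedge M)$ by at most $4\phi\delta\log(1+M)$.

Consider the step for entry $(r,i)$. Condition on all other entries of $V$, and write $t=V_{ri}$ and $w=W_{ri}$. The corresponding summand in \eqref{eq:entrywise} is $-(t+w)(1-y_i)$ if $x_i=1$, and $(t-w)y_i$ if $x_i=0$. Counting these two kinds of arms separately, we obtain
\[
|\cP(V,W)|=a(t+w)+b(t-w),
\]
where $a$ is nondecreasing, $b$ is nonincreasing, both are nonnegative, and $a(t)+b(t)\ge1$ for all $t$. Put $\bar a=a\wedge M$, $\bar b=b\wedge M$, $g_1=\log(1+\bar a)$ and $g_0=\log(1+\bar b)$. We claim that the increase $I(t)$ caused by this step satisfies
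\begin{equation}\label{eq:increment}
I(t)\le2\bigl[g_1(t+\delta)-g_1(t)\bigr]+2\bigl[g_0(t-\delta)-g_0(t)\bigr].
\end{equation}
If $a(t)+b(t)\ge M$, then $I(t)=0$ and the right-hand side is nonnegative. Otherwise $\bar a(t)=a(t)$ and $\bar b(t)=b(t)$, and their sum is at least each of $(1+\bar a(t))/2$ and $(1+\bar b(t))/2$. Hence
\[
I(t)\le\log\frac{\bar a(t+\delta)+\bar b(t-\delta)}{\bar a(t)+\bar b(t)}
\le\log\Bigl(1+2\,\frac{\bar a(t+\delta)-\bar a(t)}{1+\bar a(t)}+2\,\frac{\bar b(t-\delta)-\bar b(t)}{1+\bar b(t)}\Bigr).
\]
Now \eqref{eq:increment} follows from $1+2u+2v\le(1+u)^2(1+v)^2$ for $u,v\ge0$.

A bounded nondecreasing function $g$ satisfies $\int_\R[g(t+\delta)-g(t)]\,dt=\delta\,[g(+\infty)-g(-\infty)]$. Both $g_1$ and $g_0$ are monotone with values in $[0,\log(1+M)]$. The right-hand side of \eqref{eq:increment} therefore has integral at most $4\delta\log(1+M)$. The conditional density of $t$ is at most $\phi$, which gives the required bound for the step. Taking $M=K$ gives the last statement of the theorem.
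\end{proof}

\subsection{Proof for the Unfairness}

\begin{proof}[Proof of Theorem~\ref{thm:fair}]
Write $\delta=\delta_T$. The choices in \eqref{eq:parameters} give
\begin{equation}\label{eq:tuning}
\frac{n\tau}{T}\le L\rho_T+\frac nT,\qquad nd\phi\delta\le\sqrt2\,\rho_T .
\end{equation}
If $n\tau>T/4$, the right-hand side of \eqref{eq:fair} exceeds one. We may thus assume $n\tau\le T/4$.

Let $\mathcal E$ be the event that every estimated entry is within $\delta$ of its mean. A union bound gives $\Prob(\mathcal E^c\mid V)\le2nd\,e^{-L}=1/T$. On $\mathcal E$, the set $\mathcal B=\cP_\delta(\widehat V)$ almost surely satisfies $\Astar\subseteq\mathcal B\subseteq\cP_{2\delta}(V)$, by \eqref{eq:sandwich}. Define
\[
Z=\log\frac{|\cP_{2\delta}(V)|\wedge T}{m\wedge T}\ge0 .
\]
Theorem~\ref{thm:stable} and \eqref{eq:tuning} give $\E Z\le8\sqrt2\,\rho_T\log(1+T)\le12L\rho_T$. We claim that
\begin{equation}\label{eq:pathwise}
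\F_T\wedge1\le Z+\Bigl(\frac{12m}T\wedge1\Bigr)+\frac{2n\tau}T+\ind\{\mathcal E^c\}.
\end{equation}
This is immediate unless $\mathcal E$ holds, $Z<1$ and $m<T/12$. In that case $|\cP_{2\delta}(V)|\wedge T=e^Zm<3m<T/4$, so $|\mathcal B|\le e^Zm<T/4$. Lemma~\ref{lem:basic}(iii) then gives $\F_T\le Z+2(n\tau+3m)/T$, which proves \eqref{eq:pathwise}. Taking expectations and using \eqref{eq:tuning} yields \eqref{eq:fair}.

For \eqref{eq:fairbar}, note that each pull after exploration is uniform on $\mathcal B$, conditionally on $V$ and $\widehat V$, because the starting position is uniform. Every $x\in\Astar$ therefore satisfies
\[
\E[N_x(T)\mid V]\ge\Bigl(1-\frac1T\Bigr)\frac{T-n\tau}{|\cP_{2\delta}(V)|}\ge\frac{T-n\tau-1}{|\cP_{2\delta}(V)|}.
\]
Since $n\tau+1\le T/2$, we get $\bar\F_T\le\log(|\cP_{2\delta}(V)|/m)+2(n\tau+1)/T$. Theorem~\ref{thm:stable} with $M=K$ and \eqref{eq:tuning} complete the proof.
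\end{proof}

\subsection{Proofs for the Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:size-lower}(a)]
Set
\[
q=\lceil d\log_2n\rceil,\qquad \gamma=\frac{2q^2}{n},\qquad h=\frac{2304\,q}{n},\qquad M=\Bigl\lfloor\frac\beta4(2d\gamma)^{-d}\Bigr\rfloor .
\]
We have $q\le3d\log n$. For $C$ large enough, the hypothesis on $n$ therefore gives
\[
2d\gamma\le\beta/4,\qquad h\le1,\qquad 3e^{-q/4}\le3n^{-1/3}\le\beta/2 .
\]
In particular, $\gamma\le1/2$ and $1\le M\le n^d\le2^q$.

Let $u_i\in[-1,1]^d$ be the $i$th column of $V$. For a weight vector $\lambda\in[\frac1{4d},\frac1{2d}]^d$, define the score of item $i$ by $s_i(\lambda)=w_i+\lambda\cdot u_i$. Define the loss of arm $x$ by
\begin{equation}\label{eq:loss}
\ell_\lambda(x)=\sum_{i=1}^n\max\{s_i(\lambda),0\}-c(x)-\lambda\cdot Vx
=\sum_{i:\ x_i\ne\ind\{s_i(\lambda)>0\}}|s_i(\lambda)| .
\end{equation}
For fixed $\lambda$, the pairs $(s_i(\lambda),u_i)$ are independent. Given $u_i$, the score is uniform on an interval of length two that contains $[-\frac12,\frac12]$, because $|\lambda\cdot u_i|\le\frac12$. The joint density of the pair is thus constant on $[-\frac12,\frac12]\times[-1,1]^d$. We record this as follows.
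\begin{itemize}
\item[$(*)$] The score $s_i(\lambda)$ has density $\frac12$ on $[-\frac12,\frac12]$. Given any score in that interval, $u_i$ is uniform on $[-1,1]^d$.
\end{itemize}

\emph{Step 1: many Pareto optimal arms for one weight vector.}
Fix $\lambda$, and let $\mathcal G_\lambda$ be the event that at least $q$ items have $|s_i(\lambda)|\le2q/n$. By $(*)$, the number of such items is binomial with mean $2q$. Hence $\Prob(\mathcal G_\lambda^c)\le e^{-q/4}$.

Condition on all scores $s_i(\lambda)$, and suppose that $\mathcal G_\lambda$ holds. Flipping any subset of $q$ such items in the arm of loss zero gives an arm of loss at most $\gamma$. There are $2^q\ge M$ of these arms. Let $\cL_\lambda$ consist of the $M$ arms of smallest loss, with ties broken in a fixed order. By \eqref{eq:loss}, this list is determined by the scores, and all its members have loss at most $\gamma$.

Suppose that $y$ dominates some $x\in\cL_\lambda$. In the identity
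\[
\ell_\lambda(x)-\ell_\lambda(y)=\bigl(c(y)-c(x)\bigr)+\sum_{r=1}^d\lambda_rV_r(y-x),
\]
all $d+1$ terms on the right are nonnegative and one is positive. The left-hand side is at most $\gamma$. Consequently,
\[
y\in\cL_\lambda\qquad\text{and}\qquad V(y-x)\in[0,4d\gamma]^d .
\]
Now fix distinct $x,y\in\cL_\lambda$ and an item $i$ at which they differ. One of their two losses includes $|s_i(\lambda)|$, so $|s_i(\lambda)|\le\gamma\le\frac12$. By $(*)$, the column $u_i$ is conditionally uniform, even given all other columns. Since $V(y-x)$ equals $\pm u_i$ plus a function of the other columns, it falls in $[0,4d\gamma]^d$ with conditional probability at most $(2d\gamma)^d$. By a union bound over $y$, each member of $\cL_\lambda$ is dominated with conditional probability at most $M(2d\gamma)^d\le\beta/4$.

Set $\cL_\lambda=\varnothing$ outside $\mathcal G_\lambda$, and let $Y_\lambda=|\cL_\lambda\cap\Astar|\le M$. We have shown that
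\begin{equation}\label{eq:oneweight}
\E[M-Y_\lambda]\le M\bigl(\beta/4+e^{-q/4}\bigr).
\end{equation}

\emph{Step 2: different weight vectors give different arms.}
Consider the grid
\[
\Lambda=\Bigl\{\tfrac1{4d}+jh:\ j=0,1,\dots,\bigl\lfloor\tfrac1{4dh}\bigr\rfloor\Bigr\}^d,
\qquad (4dh)^{-d}\le|\Lambda|\le n^d\le2^q .
\]
Fix distinct $\lambda,\lambda'\in\Lambda$. Call item $i$ \emph{separating} if
\[
-h/3\le s_i(\lambda)\le-h/6\qquad\text{and}\qquad(\lambda'-\lambda)\cdot u_i\ge h/2 .
\]
By $(*)$, the first condition has probability $h/12$, and $u_i$ is uniform given it. Some coordinate $r$ has $|\lambda'_r-\lambda_r|\ge h$. It contributes at least $h/2$ to the inner product with probability at least $1/4$. Independently, the other coordinates contribute a nonnegative amount with probability at least $1/2$. An item is thus separating with probability at least $h/96=24q/n$.

With probability at least $1-e^{-3q}$, there are at least $12q$ separating items. By a union bound, this holds for all pairs $\lambda\ne\lambda'$ except with probability $4^qe^{-3q}\le e^{-q}$.

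A separating item has $s_i(\lambda)\le-h/6$ and $s_i(\lambda')\ge h/6$. It adds at least $h/6$ to $\ell_\lambda(x)$ if $x_i=1$, and at least $h/6$ to $\ell_{\lambda'}(x)$ if $x_i=0$. On the event just described, every arm therefore satisfies
\[
\ell_\lambda(x)+\ell_{\lambda'}(x)\ge2qh>2\gamma .
\]
The lists $\cL_\lambda$ are then pairwise disjoint, and $m\ge\sum_{\lambda\in\Lambda}Y_\lambda$.

\emph{Step 3: counting.}
Apply Markov's inequality to $\sum_\lambda(M-Y_\lambda)$. By \eqref{eq:oneweight}, we have $\sum_\lambda Y_\lambda\ge|\Lambda|M/2$ except with probability $\beta/2+2e^{-q/4}$. Together with Step 2, the failure probability is at most $\beta/2+3e^{-q/4}\le\beta$. Outside the failure event, using $\lfloor z\rfloor\ge z/2$ for $z\ge1$,
\[
m\ge\frac{|\Lambda|M}{2}\ge\frac\beta{16}\bigl(8d^2h\gamma\bigr)^{-d}=\frac\beta{16}\Bigl(\frac{n^2}{36864\,d^2q^3}\Bigr)^d .
\]
Since $q\le3d\log n$, this proves (a).
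\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size-lower}(b)]
We shrink the instance of part (a) and place copies of it on a grid. Write $C_0$ for the constant obtained in (a), and let $k=\lfloor n/(2d+1)\rfloor$. For $C$ large enough, $k\ge\max\{2,n/(6d)\}$ and part (a) applies with $k$ items. By Fubini's theorem, we can fix $w\in[-1,1]^k$ so that the Pareto set of that instance has size
\[
m_0\ge\beta\Bigl(\frac{k^2}{C_0d^5\log^3n}\Bigr)^d
\]
with probability at least $1-\beta$ over its matrix alone. Multiplying the matrix by $1/(2\phi)$ does not change the Pareto set.

Give each item a nominal column as follows, where $e_r$ is the $r$th unit vector of $\R^d$. The $k$ \emph{base} items have nominal column zero. For each $r\in[d]$ there are $2k$ \emph{offset} items, of which $k$ have nominal column $e_r/2$ and the others have nominal columns $2^{-j}e_r$ for $j=2,\dots,k+1$. Any remaining items have nominal column zero and occur in no arm. Each entry of $V$ is its nominal value plus an independent variable uniform on $[-\frac1{2\phi},\frac1{2\phi}]$. Since $\phi\ge1$, this law is $\phi$-smooth.

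Every point of $[0,k/2]^d$ is within $2^{-k-1}\le1/(2\phi)$, in each coordinate, of the nominal sum of some set of offset items. Let $G=\lfloor k\phi/(6n)\rfloor$. For each $g\in\{0,\dots,G\}^d$, choose such a set $y_g$ for the point $3ng/\phi$. These sets are distinct. Define the arms and the known objective by
\[
\cS=\bigl\{(x,y_g):x\in\{0,1\}^k,\ g\in\{0,\dots,G\}^d\bigr\},\qquad c(x,y_g)=w\cdot x-(k+1)\|g\|_1 .
\]
Every arm satisfies $\|V(x,y_g)-3ng/\phi\|_\infty\le(n+1)/(2\phi)\le n/\phi$.

Suppose that $(x',y_{g'})$ dominates $(x,y_g)$. If $g'_r<g_r$ for some $r$, the first arm would be worse in objective $r$ by at least $n/\phi$. Hence $g'\ge g$ coordinatewise. Since $|w\cdot(x'-x)|\le k$, the objective $c$ then forces $g'=g$. For a fixed $g$, dominance is the same as among the base items alone. We conclude that $m=(G+1)^dm_0$. Finally, $G+1\ge k\phi/(6n)\ge\phi/(36d)$ and $k\ge n/(6d)$, which proves (b).
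\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Let $h=T^{-1/3}\le1/2$, $q=\lceil\log_2(1/h)\rceil+1\ge2$, $N=2^{q-1}$ and $\phi=2q$. Then $1/h\le N\le2/h$.

\emph{Step 1: the instance.}
Both the items and the unknown objectives are labeled by $0$ and by the pairs $(j,b)\in[q]\times\{0,1\}$. Thus $n=d=2q+1$. There is an arm $y$ consisting of item $0$. For each $\omega\in\{0,1\}^q$, there is an arm $x_\omega$ consisting of the items $(j,\omega_j)$, $j\in[q]$. Hence $K=2N+1\le5T^{1/3}$. Set $c(y)=0$ and $c(x_\omega)=\omega_1$.

The entries of $V$ are independent and uniform on $[-1/\phi,0]$, with three exceptions:
\begin{itemize}
\item the entry $\theta$ of item $0$ in objective $0$ is uniform on $[-1,1]$;
\item the other entries of item $0$ are uniform on $[0,1]$;
\item the entry of item $(j,b)$ in objective $(j,b)$ is uniform on $[-1,-1+1/\phi]$.
\end{itemize}
All noise variables are independent standard Gaussians.

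In objective $(j,b)$, the value of $x_\omega$ is at most $-3/4$ if $\omega_j=b$, and lies in $[-1/2,0]$ otherwise. The value of $y$ is nonnegative. Hence no $x_\omega$ dominates any arm. Let $z_\omega\in[-1/2,0]$ be the value of $x_\omega$ in objective $0$. Then $y$ dominates $x_\omega$ exactly when $\omega_1=0$ and $z_\omega\le\theta$. In particular, $y\in\Astar$ and $N\le m\le3N$.

\emph{Step 2: comparing two values of $\theta$.}
Condition on all entries other than $\theta$. Write $\Prob_\theta$ for the law of the history, and put $f(\theta)=\E_\theta[\F_T\wedge1]$. For $\theta\in[-1,0]$, let
\[
D=\{x_\omega:\omega_1=0,\ \theta<z_\omega\le\theta+h\},\qquad g(\theta)=\frac{|D|}{Nh}.
\]
The target distribution gives $D$ some mass $p\ge hg(\theta)/3$ under $\theta$, and mass zero under $\theta+h$. We claim that
\begin{equation}\label{eq:twopoint}
f(\theta)+f(\theta+h)\ge\frac h{180}\bigl(g(\theta)\wedge1\bigr).
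\end{equation}
This is clear if $f(\theta)>h$, so suppose that $f(\theta)\le h$. Lemma~\ref{lem:basic}(ii), applied to $\{y\}$, gives $\widehat\pi_T(y)\le2(\F_T\wedge1)+2/m$. Therefore $\E_\theta N_y(T)\le4hT$.

The divergence between two laws of the history is the sum over arms of the expected number of pulls times the divergence per pull \citep[Lemma~15.1]{lattimore2020}. Only the observations of $y$ depend on $\theta$, so
\[
\KL(\Prob_\theta\|\Prob_{\theta+h})=\frac{h^2}{2}\,\E_\theta N_y(T)\le2 .
\]
Let $E=\{\widehat\pi_T(D)\ge p/4\}$. By Lemma~\ref{lem:basic}(ii), we have $\F_T\wedge1\ge p/4$ on $E^c$ under $\theta$, and on $E$ under $\theta+h$. The Bretagnolle--Huber inequality states that $P(E^c)+Q(E)\ge\frac12e^{-\KL(P\|Q)}$ \citep[Theorem~14.2]{lattimore2020}. It gives
\[
f(\theta)+f(\theta+h)\ge\frac{p}{8e^2}\ge\frac{h\,g(\theta)}{180},
\]
which proves \eqref{eq:twopoint}.

\emph{Step 3: averaging.}
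All integrals below are over $\theta\in[-1,0]$. Each of the $N$ arms with $\omega_1=0$ belongs to $D$ for $\theta\in[z_\omega-h,z_\omega)\subseteq[-1,0]$. Hence $\int g=1$. For $\omega\ne\omega'$, the difference $z_\omega-z_{\omega'}$ has density at most $\phi$. Averaging over the entries on which we conditioned,
\[
\E\int g^2=\frac1{N^2h^2}\sum_{\omega_1=\omega_1'=0}\E\max\{h-|z_\omega-z_{\omega'}|,0\}\le\frac{Nh+N^2\phi h^2}{N^2h^2}\le1+\phi .
\]
The Cauchy--Schwarz inequality now gives
\[
1=\Bigl(\E\int g\Bigr)^2\le\Bigl(\E\int\frac g{1+g}\Bigr)\Bigl(\E\int g(1+g)\Bigr)\le(2+\phi)\,\E\int(g\wedge1).
\]
Since $\theta$ has density $1/2$ on $[-1,1]$, the expected integral of the left-hand side of \eqref{eq:twopoint} is at most $4\E[\F_T\wedge1]$. Therefore
\[
\E[\F_T\wedge1]\ge\frac{T^{-1/3}}{720\,(2+\phi)} .
\]
As $n,d,\phi=O(\log T)$, the theorem follows.
\end{proof}

\subsection{Proof for the Horizon of Fairness}

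\begin{proof}[Proof of Corollary~\ref{cor:horizon}]
Apply Theorem~\ref{thm:size-lower}(b) with $\beta=(1-\varepsilon)/2$. If $T$ is smaller than the lower bound on $m$ stated there, Lemma~\ref{lem:basic}(i) shows that every policy has $\E[\F_T\wedge1]\ge1-\beta>\varepsilon$. This proves the lower bound on $T^\star$.

For the upper bound, Theorems~\ref{thm:size} and~\ref{thm:fair} give
\[
\E[\F_T\wedge1]\le\frac{12(17\phi n^2)^d+5n}{T}+\frac{16\,n(d\phi\sigma)^{2/3}\log(2ndT)}{T^{1/3}} .
\]
The first term is at most $\varepsilon/2$ for $T\ge C_2(\phi n^2)^d$ when $C_2$ is large enough. Write $T=s\,\phi^2n^3\log^3(\phi n)$ with $s\ge1$. The second term is then at most $C'(1+\log s)s^{-1/3}$, where $C'$ depends only on $d$ and $\sigma$. After increasing $C_2$, it is at most $\varepsilon/2$ for all $s\ge C_2$.
\end{proof}

\end{document}
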